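# A short proof of an approximation theorem for equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Jia and Peng proved an approximation theorem for equilibrium problems with a compact constraint set and an upper pseudocontinuous bifunction vanishing on the diagonal. If the bifunction is approximated uniformly, the constraint set is approximated in Hausdorff distance and the tolerances tend to zero, then the approximate solutions have a subsequence converging to an exact solution. We prove this theorem, under the same assumptions, in a few lines from the definitions. We also show that, for bifunctions vanishing on the whole diagonal, the one continuity property used in the proof is necessary for the theorem to hold on all compact sets. Finally, we give a direct proof, without the Fort theorem, of their generic uniqueness and convergence results for bounded, solvable, monotone problems on a compact metric space that are upper semicontinuous in the first variable.

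**Keywords:** Equilibrium problems; Approximation theorem; Pseudocontinuity; Hausdorff distance; Generic convergence

## 1 Introduction

Given a subset $A$ of a metric space $X$ and a bifunction $f:X\times X\to\mathbb R$, the equilibrium problem (EP) asks one to

$$\text{find } x^*\in A \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in A.$$

This formulation goes back to Fan [1] and to Blum and Oettli [2]. It covers minimization problems, variational inequalities and saddle point problems.

In computations, $f$ and $A$ are replaced by approximations, and the resulting problem is solved only up to a tolerance. Qiu, Jia and Peng [3, Theorem A] showed that these three errors disappear in the limit when $A$ is compact and $f$ is upper pseudocontinuous and zero on the diagonal. They interpret this as bounded rationality tending to full rationality; see also Yu and Jia [4]. Their proof uses three lemmas on open sets and the Hausdorff distance, a proposition of Scalzo [5], and an argument by contradiction with neighborhoods.

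Three other lines of work are close to ours. The first is variational convergence of bifunctions, studied by Jofré and Wets [6] and López [7]. There it is standard to approximate a test point $y\in A$ by feasible points $y_n$ and to pass to the limit. The second is pseudocontinuity, introduced by Morgan and Scalzo [8]. Anh, Khanh and Van [9, 10] used pseudocontinuity and level closedness in place of semicontinuity to study well-posedness, and Cotrina [11] simplified several results on pseudocontinuous functions. His proof of [11, Theorem 4.8], like the proof in [3], uses the diagonal to make $0$ a value of $f$. The third is generic uniqueness and well-posedness, treated for classes of equilibrium problems by Zaslavski [12] and by Yu, Peng and Xiang [13].

Our purpose is to show that a limit along test points proves the theorem of [3] at full strength. The usual semicontinuity inequality $\limsup_n f(x_n,y_n)\le f(x^*,y)$ can fail under its assumptions. However, only the sign of $f(x^*,y)$ matters, and the definition of upper pseudocontinuity, read in contrapositive form, gives that sign at once. The proof therefore needs one convergent subsequence and one inequality. We know of no shorter proof of the theorem. We claim no novelty for the theorem or for the devices credited above; the contribution is the simplification.

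Section 2 contains the definitions. Section 3 proves the approximation theorem and examines the continuity property used. Section 4 treats generic convergence for the class of monotone problems considered in [3]. Section 5 gives three special cases, and Section 6 is a summary. The proof of the main theorem uses only Section 2.

## 2 Preliminaries

Throughout, $(X,d)$ is a metric space and $d(x,B)=\inf_{b\in B}d(x,b)$. A *cluster point* of a sequence is the limit of a convergent subsequence.

**Definition 2.1** The Hausdorff distance between nonempty sets $A,B\subset X$ is

$$h(A,B)=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}.$$

**Definition 2.2** ([3, 8]) A real function $g$ on a metric space $Z$ is *upper pseudocontinuous* if, for all $z,w\in Z$,

$$g(z)<g(w)\quad\Longrightarrow\quad \limsup_{z'\to z}g(z')<g(w).$$

It is *pseudocontinuous* if both $g$ and $-g$ are upper pseudocontinuous.

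Upper semicontinuous functions are clearly upper pseudocontinuous. We use Definition 2.2 in contrapositive form:

$$z_k\to z\ \text{ and }\ \limsup_{k} g(z_k)\ge g(w)\quad\Longrightarrow\quad g(z)\ge g(w). \tag{2.1}$$

Indeed, if $g(z)<g(w)$, then $\limsup_k g(z_k)\le\max\{g(z),\limsup_{z'\to z}g(z')\}<g(w)$.

## 3 An approximation theorem

**Definition 3.1** Let $B\subset X$ and $\epsilon\ge0$. A point $x\in B$ is an *$\epsilon$-equilibrium point* of $f$ on $B$ if $f(x,y)\ge-\epsilon$ for all $y\in B$. When $\epsilon=0$, it is called a *solution*.

**Theorem A** (Qiu, Jia and Peng [3]) *Let $X$ be a metric space, and suppose that:*

1. *$f:X\times X\to\mathbb R$ is upper pseudocontinuous, and the functions $f^n:X\times X\to\mathbb R$ satisfy $\delta_n:=\sup_{X\times X}|f^n-f|\to0$;*
2. *$A\subset X$ is nonempty and compact, $f(x,x)=0$ for all $x\in A$, and the sets $A_n\subset X$ satisfy $h(A_n,A)\to0$;*
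3. *$x_n\in A_n$ is an $\epsilon_n$-equilibrium point of $f^n$ on $A_n$, and $\epsilon_n\to0$.*

*Then:*

1. *$\{x_n\}$ has a cluster point, and all its cluster points lie in $A$;*
2. *every cluster point $x^*$ satisfies $f(x^*,y)\ge0$ for all $y\in A$.*

*Proof* (1) Let $a_n$ be a point of the compact set $A$ nearest to $x_n$. Since $d(x_n,a_n)\le h(A_n,A)\to0$, the sequences $\{x_n\}$ and $\{a_n\}$ have the same cluster points. By compactness, these exist and lie in $A$.

(2) Let $x_{n_k}\to x^*$ and $y\in A$. Since $d(y,A_n)\le h(A_n,A)\to0$, there are $y_n\in A_n$ with $y_n\to y$. Then

$$f(x_n,y_n)\ \ge\ f^n(x_n,y_n)-\delta_n\ \ge\ -\epsilon_n-\delta_n\ \longrightarrow\ 0=f(y,y). \tag{3.1}$$

As $(x_{n_k},y_{n_k})\to(x^*,y)$, implication (2.1) gives $f(x^*,y)\ge f(y,y)=0$. □

*Remark 3.1* In [3], part (1) rests on a lemma about uniform neighborhoods of compact sets and on a finite-subcover lemma, both proved by contradiction. The points $a_n$ replace these two lemmas. Part (2) of [3] uses a third lemma, the cited proposition of Scalzo, a margin $\sigma_0$, two neighborhoods and two index thresholds. These are replaced by (3.1) and the definition in the form (2.1).

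*Remark 3.2* If (EP) has only one solution $x^*$, then Theorem A shows that every subsequence of $\{x_n\}$ has a further subsequence tending to $x^*$. Hence $x_n\to x^*$.

Because the comparison value in (3.1) is $f(y,y)$, the same line proves the variant stated as Corollary 3.1 in [3].

**Corollary 3.1** *If $A_n=A$ for all $n$, then Theorem A remains true when upper pseudocontinuity of $f$ is replaced by upper pseudocontinuity of $f(\cdot,y)$ for each $y\in A$.*

*Proof* Take $y_n=y$ in (3.1), and apply (2.1) with $g=f(\cdot,y)$ and $w=y$. □

The proof of Theorem A uses only one consequence of pseudocontinuity. The next proposition shows that it cannot be weakened if the theorem is to hold for all compact constraint sets. Condition (a) is a level closedness condition of the kind used in [10].

**Proposition 3.1** *Let $f:X\times X\to\mathbb R$ satisfy $f(x,x)=0$ for all $x\in X$. The following are equivalent.*

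(a) *If $(u_n,v_n)\to(u,v)$ and $\liminf_n f(u_n,v_n)\ge0$, then $f(u,v)\ge0$.*

(b) *The conclusions of Theorem A hold for all $f^n,A,A_n,x_n,\epsilon_n$ that satisfy its assumptions, with the upper pseudocontinuity of $f$ left out.*

*Proof* If (a) holds, use it in place of (2.1) in the last line of the proof of Theorem A.

Conversely, assume (b), and let $(u_n,v_n)\to(u,v)$ with $\liminf_n f(u_n,v_n)\ge0$. Put

$$f^n=f,\quad A=\{u,v\},\quad A_n=\{u_n,v_n\},\quad x_n=u_n,\quad \epsilon_n=\tfrac1n+\max\{0,-f(u_n,v_n)\}.$$

Then $h(A_n,A)\to0$, $\epsilon_n\to0$, and $x_n$ is an $\epsilon_n$-equilibrium point of $f$ on $A_n$. Since $x_n\to u$ and $v\in A$, (b) gives $f(u,v)\ge0$. □

## 4 Generic convergence

In this section $X$ is a nonempty compact metric space and $A=X$. As in [3], let $C_1$ be the set of bounded functions $f:X\times X\to\mathbb R$ such that:

- $f(x,x)=0$ for all $x$;
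- $f(\cdot,y)$ is upper semicontinuous for all $y$;
- $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ for all $x,y$;
- $f$ has a solution on $X$.

Write $\rho(f,g)=\sup_{X\times X}|f-g|$. The space $(C_1,\rho)$ is complete. Indeed, uniform limits preserve boundedness and the first three properties, and Corollary 3.1 then gives the fourth.

The next theorem contains Theorems 4.1 and 4.2 of [3]. The proof follows the familiar method of shrinking the diameters of approximate solution sets [14, 15]. As in [3], it uses a perturbation of the form $\psi(y)-\psi(x)$.

**Theorem 4.1** *There is a dense $G_\delta$ subset $Q$ of $C_1$ such that each $f\in Q$ has exactly one solution $x^*$. Moreover, for such $f$ we have $x_n\to x^*$ whenever $x_n$ is an $\epsilon_n$-equilibrium point on $X$ of a function $f^n:X\times X\to\mathbb R$, with $\epsilon_n\to0$ and $\rho(f^n,f)\to0$.*

*Proof* Let $S(f,r)$ be the set of $r$-equilibrium points of $f$ on $X$. It increases with $r$, and

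$$S(g,r)\subset S\big(f,r+\rho(f,g)\big). \tag{4.1}$$

Define

$$U_k=\{f\in C_1:\operatorname{diam}S(f,r)<1/k\text{ for some }r>0\},\qquad Q=\bigcap_{k\ge1}U_k.$$

Each $U_k$ is open, because $\rho(f,g)<r/2$ implies $S(g,r/2)\subset S(f,r)$.

To prove density, take $f\in C_1$, a solution $p$ of $f$ and $t>0$. Set

$$g(x,y)=f(x,y)+t\,[d(y,p)-d(x,p)].$$

The added term is bounded, continuous and antisymmetric, and it is nonnegative when $x=p$. Hence $g\in C_1$, and $\rho(f,g)\le t\operatorname{diam}X$. Monotonicity gives $f(x,p)\le-f(p,x)\le0$, so every $x\in S(g,r)$ satisfies

$$-r\le g(x,p)\le-t\,d(x,p).$$

Thus $\operatorname{diam}S(g,r)\le2r/t$ for all $r>0$, and $g\in Q$. Letting $t\to0$ shows that $Q$ is dense.

Finally, let $f\in Q$. Then $\operatorname{diam}S(f,r)\to0$ as $r\to0$, so the nonempty set $S(f,0)$ consists of one point $x^*$. By (4.1), both $x_n$ and $x^*$ lie in $S(f,\epsilon_n+\rho(f^n,f))$. Therefore $x_n\to x^*$. □

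*Remark 4.1* This proof uses neither the Fort theorem nor Theorem A. Theorem A does not in fact apply to every member of $C_1$, contrary to Remark 4.2 of [3]. On $X=[0,1]$, let $\psi(0)=0$, $\psi=1$ elsewhere, and $f(x,y)=\psi(y)-\psi(x)$. Then $f\in C_1$, but $f(1,1/n)=0=f(1,1)$ and $f(1,0)=-1$, so (2.1) fails. Theorem 4.2 of [3] is unaffected, since Corollary 3.1 can be used there instead.

## 5 Applications

In this section $X$ is again an arbitrary metric space. We assume throughout that $A\subset X$ is nonempty and compact, $A_n\subset X$, $h(A_n,A)\to0$, $x_n\in A_n$ and $0\le\epsilon_n\to0$. As in Theorem A(1), the sequence $\{x_n\}$ then has cluster points, all in $A$.

Two of the applications involve differences of pseudocontinuous functions. For these we check condition (a) of Proposition 3.1 by a known two-case argument; compare [8] and [11, Proposition 3.2].

**Lemma 5.1** *Let $g$ be pseudocontinuous on a metric space. If $z_n\to z$, $w_n\to w$ and $\liminf_n[g(w_n)-g(z_n)]\ge0$, then $g(w)\ge g(z)$.*

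*Proof* Suppose $g(w)<g(z)$. If $g$ takes a value $c$ strictly between these numbers, then $\limsup_n g(w_n)<c<\liminf_n g(z_n)$. If it takes no such value, the inequality $g(w_n)<g(z)$, valid for large $n$, forces $g(w_n)\le g(w)$; also $g(w)<\liminf_n g(z_n)$. In both cases $\limsup_n g(w_n)<\liminf_n g(z_n)$, which contradicts the hypothesis. □

### 5.1 Minimization problem

**Proposition 5.1** *Let $g:X\to\mathbb R$ be pseudocontinuous, let $g^n\to g$ uniformly on $X$, and suppose $g^n(x_n)\le\inf_{A_n}g^n+\epsilon_n$. Then every cluster point of $\{x_n\}$ minimizes $g$ on $A$.*

*Proof* By Lemma 5.1, $f(x,y)=g(y)-g(x)$ satisfies condition (a). Apply Proposition 3.1 with $f^n(x,y)=g^n(y)-g^n(x)$. □

### 5.2 Variational inequality problem

**Proposition 5.2** *Let $X\subset\mathbb R^m$, let $T:X\to\mathbb R^m$ be continuous, and let $T^n\to T$ uniformly on $X$. Suppose $\langle T^n(x_n),y-x_n\rangle\ge-\epsilon_n$ for all $y\in A_n$. Then every cluster point $x^*$ of $\{x_n\}$ satisfies $\langle T(x^*),y-x^*\rangle\ge0$ for all $y\in A$.*

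*Proof* Replace $X$ by the bounded set $\{x\in X:d(x,A)\le1\}$, which contains $A_n$ for large $n$. Then $f^n(x,y)=\langle T^n(x),y-x\rangle$ converges uniformly to the continuous function $f(x,y)=\langle T(x),y-x\rangle$, and Theorem A applies. □

### 5.3 Saddle point problem

**Proposition 5.3** *Let $X$ be a product of two metric spaces, with $A=B\times C$ and $x_n=(b_n,c_n)$. Let $\phi:X\to\mathbb R$ be pseudocontinuous, and let $\phi^n\to\phi$ uniformly on $X$. Suppose $\phi^n(b_n,c)-\phi^n(b,c_n)\ge-\epsilon_n$ for all $(b,c)\in A_n$. Then every cluster point $(b^*,c^*)$ of $\{x_n\}$ satisfies*

$$\phi(b,c^*)\le\phi(b^*,c^*)\le\phi(b^*,c)\quad\text{for all }(b,c)\in A.$$

*Proof* Put $f((b,c),(b',c'))=\phi(b,c')-\phi(b',c)$, and define $f^n$ from $\phi^n$ in the same way. The function $f$ vanishes on the diagonal and satisfies condition (a) by Lemma 5.1. Proposition 3.1 gives $\phi(b,c^*)\le\phi(b^*,c)$ for all $(b,c)\in A$. Now take $c=c^*$ and $b=b^*$ in turn. □

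## 6 Conclusion

The approximation theorem of Qiu, Jia and Peng follows, under its original assumptions, from sequential compactness, the inequality (3.1) and the definition of upper pseudocontinuity. For bifunctions vanishing on the whole diagonal, two-point constraint sets show that the continuity property used in this proof is also necessary for the theorem to hold on all compact sets. Their generic uniqueness and convergence theorems on the space $C_1$ follow from a single perturbation by a distance function.
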